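# Exact Criteria for Solution Stability and Well-Posedness in Set Optimization via Improvement Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study set optimization problems ordered by an improvement set $E\subseteq C\setminus\{0\}$, with a compact feasible set and a compact-valued, Hausdorff cone-continuous objective. For closed $E$, the solution mappings are Hausdorff continuous under all perturbations of the data if and only if the weak minimal solutions form the closure of the minimal ones. If, moreover, the problem is convex and strictly quasiconvex (with convex values for the upper relation), they are Lipschitz with respect to a graph distance. We then determine when convexity assumptions can be removed from the Levitin-Polyak well-posedness theorem of Peng, Zeng, Chuong, Yun and Yang. All of them can be removed exactly when $E\subseteq\operatorname{int}C$. For convex problems with relatively compact image and closed $E$, strict quasiconvexity can be removed for the upper relation exactly when $E\subseteq\operatorname{int}C$, and for the lower relation exactly when $C$ agrees with one half-space near $E\cap\operatorname{bd}C$. We also characterize Hadamard well-posedness for implicit problems with continuous constraints on a compact set.

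**Keywords** Set optimization · Improvement set · Lipschitz stability · Levitin-Polyak well-posedness · Hadamard well-posedness

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

In set optimization, the values of a set-valued objective are compared as whole sets, usually through relations generated by a convex cone $C$; see [11]. Replacing $C$ by an improvement set $E$, a notion due to Chicco et al. [3], puts exact and approximate solutions into one framework. This approach was brought to set optimization in [4, 14].

The stability of the resulting solution sets has been studied by several authors. Dhingra and Lalitha [4] proved lower convergence of minimal solution sets. Mao et al. [14] and Li and Wei [12] gave conditions for the semicontinuity of solution mappings, and Peng et al. [15] treated the convergence of approximate solutions. For cone orders, Han and Huang [9] and, recently, Han [8] studied the stability of approximate solutions by nonlinear scalarization.

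Well-posedness is a closely related topic. Levitin-Polyak (LP) well-posedness of set optimization problems was investigated by Vui et al. [18] and Duy [5], and Hadamard well-posedness by Duy [6].

The closest work is that of Peng, Zeng, Chuong, Yun and Yang [16]. Their Theorem 3.1 shows that the weak solution mapping is outer-continuous for a Berge continuous objective. Their Theorem 4.3 gives generalized LP well-posedness when the feasible set is compact and convex, $E$ is closed and convex, and the objective is cone-continuous, $C$-convex and strictly naturally $C$-quasiconvex. They leave the Hölder continuity of solutions as a question.

These results suggest two questions. When is the solution mapping continuous, and at what rate? For which improvement sets are the convexity assumptions needed? We answer them as follows. Unless stated otherwise, the feasible set is compact and the objective is compact-valued and cone-continuous.

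1. For closed $E$, we give a necessary and sufficient condition for Hausdorff continuity of the solution mappings under all perturbations, with matching upper and lower bounds for the modulus (Theorem 3.3).
2. Under the assumptions of [16, Theorem 4.3], the solution mappings are Lipschitz with respect to a graph distance (Theorem 3.4). This answers the Hölder question for that class, with exponent one.
3. The conclusion of [16, Theorem 4.3] needs no $C$-convexity of the objective, no convexity or closedness of $E$, and only one half of cone-continuity (Theorem 4.1).
4. We characterize the sets $E$ for which strict quasiconvexity can be removed as well (Theorem 4.2). For convex problems with relatively compact image and closed $E$, the answer is different for the lower and the upper relation.
5. For implicit problems with continuous constraints on a compact set, we give necessary and sufficient conditions for Hadamard well-posedness (Theorem 4.4).

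For the upper relation, our convexity notions include convexity of the sets $F(x)-C$, so items 2 and 3 carry this extra assumption in that case. To our knowledge, the characterizations above are new. Earlier ideas used in the proofs are credited where they occur.

Sect. 2 collects the tools. Sect. 3 treats continuity and Lipschitz continuity, Sect. 4 treats well-posedness, and Sect. 5 concludes.

## 2 Preliminaries

Let $X$, $Y\ne\{0\}$, $Z$ and $\Lambda$ be real Banach spaces. Let $C\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. Put
$$B^*=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \xi(e)=1\}.$$
This set is norm bounded and weak\* compact. A point $y$ lies in $C$ if and only if $\xi(y)\ge0$ for all $\xi\in B^*$, and each point of $\operatorname{bd}C$ is annihilated by some $\xi\in B^*$.

Throughout, $E$ is an improvement set with $E\subseteq C\setminus\{0\}$; thus $E\neq\emptyset$ and $E+C=E$. For $G\subseteq Y$, write
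$$A\le_G^lB\iff B\subseteq A+G,\qquad A\le_G^uB\iff A\subseteq B-G,$$
and let $\ll^i_G$ stand for $\le^i_{\operatorname{int}G}$. We fix $i\in\{l,u\}$ and usually omit the superscript. Note that $A\le_GB\le_{G'}B'$ implies $A\le_{G+G'}B'$.

A *problem* is a pair $p=(F,M)$, where $\emptyset\ne M\subseteq X$ and $F:X\rightrightarrows Y$ has nonempty compact values on $M$. It stands for
$$\min\{F(x):x\in M\}.\tag{SOP}$$

**Definition 2.1** [16] A point $x\in M$ is an *$E$-$i$-minimal solution* if $z\in M$ and $F(z)\le_EF(x)$ imply $F(x)\le_EF(z)$. *Weak $E$-$i$-minimal solutions* are defined with $\ll_E$ in place of $\le_E$. The two solution sets are denoted by $E_i(p)$ and $W_i(p)$.

A nonempty compact set $A$ has minimal and maximal points with respect to $C$ [13], so $A\le_EA$ never holds. By transitivity, $x\in E_i(p)$ if and only if no $z\in M$ satisfies $F(z)\le_EF(x)$. The same holds for $W_i(p)$ with $\ll_E$. We denote by $W_i^C(p)$ the set of $x\in M$ for which no $z\in M$ satisfies $F(z)\ll_CF(x)$.

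For $G\in\{C,E\}$ and nonempty compact $A,B\subseteq Y$, put
$$\theta_G(A,B)=\sup\{s\in\mathbb R:\ A+se\le_GB\}.$$
Up to sign, $\theta_C$ is the scalarizing function of Hernández and Rodríguez-Marín [10].

**Lemma 2.1** *Let $A,A',B,B'$ be nonempty and compact, and let $G\in\{C,E\}$.*

(i) *$\theta_G(A,B)$ is finite, $\theta_C(A,A)=0$, and $\theta_G(A+ae,B+be)=\theta_G(A,B)+b-a$.*

(ii) *$\theta_G(A',B')\ge\theta_C(A',A)+\theta_G(A,B)+\theta_C(B,B')$.*

(iii) *$A\ll_GB$ if and only if $\theta_G(A,B)>0$. If $G$ is closed, then $A\le_GB$ if and only if $\theta_G(A,B)\ge0$.*

*Proof* Since $\theta^u_G(A,B)=\theta^l_G(-B,-A)$, we may take $i=l$. The inclusion $B\subseteq A+se+G$ holds for very negative $s$, and it implies $s\le\min\xi(B)-\min\xi(A)$ for $\xi\in B^*$. This gives (i). Part (ii) follows from $C+G+C=G$.

For $s>0$ we have $se+G\subseteq\operatorname{int}G$. The open sets $A+se+\operatorname{int}G$ increase to $A+\operatorname{int}G$ as $s\downarrow0$. So the first claim of (iii) follows from the compactness of $B$. The second holds because $A+G$ is closed. □

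By Lemma 2.1, $d_C(A,B)=\max\{-\theta_C(A,B),-\theta_C(B,A)\}$ is a pseudometric, and
$$|\theta_G(A,B)-\theta_G(A',B')|\le d_C(A,A')+d_C(B,B').\tag{2.1}$$
We use the gap functions (compare [8])
$$g_p(x)=\sup_{z\in M}\theta_E(F(z),F(x)),\qquad\gamma_p(x)=\sup_{z\in M}\theta_C(F(z),F(x))\ge0\qquad(x\in M).$$
Lemma 2.1 gives
$$\{g_p<0\}\subseteq E_i(p)\subseteq W_i(p)=\{g_p\le0\},\qquad W_i^C(p)=\{\gamma_p=0\},\tag{2.2}$$
$$g_p(x)\ge g_p(y)+\theta_C(F(y),F(x))\qquad(x,y\in M).\tag{2.3}$$

**Definition 2.2** The mapping $F$ is *$i$-continuous from below* at $x$ if, for each $\varepsilon>0$, we have $F(x)\le_CF(x')+\varepsilon e$ for all $x'$ near $x$. It is *$i$-continuous from above* at $x$ if the same holds with $F(x')\le_CF(x)+\varepsilon e$. It is *$i$-continuous* if both hold. "On $M$" means at every point of $M$.

Thus $l$-continuity is the Hausdorff $C$-continuity of $F$ used in [16], and $u$-continuity is that of $-F$. Berge continuous mappings with compact values have both properties.

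**Lemma 2.2** *Let $M$ be compact and let $F$ be $i$-continuous on $M$. Then $g_p$ and $\gamma_p$ are finite and continuous, and $E_i(p)\ne\emptyset$. If $E$ is closed, then $E_i(p)=\{g_p<0\}$.*

*Proof* By (2.1), $\theta_G(F(z),F(x))$ is continuous on $M\times M$. So $g_p$ and $\gamma_p$ are continuous and their suprema are attained. Lemma 2.1(iii) then gives the last claim.

The sets $\{z\in M:F(z)\le_CF(x)\}$ are compact. By Zorn's lemma, there is $x\in M$ such that $F(z)\le_CF(x)$ implies $F(x)\le_CF(z)$ for $z\in M$. If $F(z)\le_EF(x)$, it follows that $F(x)\le_EF(x)$, which is impossible. Hence $x\in E_i(p)$. □

**Definition 2.3** Let $M$ be convex, and write $x_\tau=(1-\tau)x+\tau z$.

(i) $F$ is *$i$-convex* on $M$ if $F(x_\tau)\le_C(1-\tau)F(x)+\tau F(z)$ for all $x,z\in M$ and $\tau\in[0,1]$.

(ii) $F$ is *strictly $i$-quasiconvex* on $M$ if, for all distinct $x,z\in M$ and $\tau\in(0,1)$, there is $\alpha\in[0,1]$ with $F(x_\tau)\ll_C(1-\alpha)F(x)+\alpha F(z)$.

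For $i=u$, both notions also require $F(x)-C$ to be convex for every $x\in M$.

In [16], $C$-convexity and strict natural $C$-quasiconvexity mean that these inequalities hold for both relations. They imply our notions for $i=l$, and for $i=u$ when the sets $F(x)-C$ are convex.

**Lemma 2.3** *Let $M$ be convex, $x,z\in M$, $s\ge0$ and $F(z)+se\le_CF(x)$.*

(i) *If $F$ is $i$-convex on $M$, then $F(x_\tau)+\tau se\le_CF(x)$ for $\tau\in[0,1]$.*

(ii) *If $F$ is strictly $i$-quasiconvex on $M$ and $z\ne x$, then $F(x_\tau)\ll_CF(x)$ for $\tau\in(0,1)$.*

*Proof* For $\alpha\in[0,1]$ we have $(1-\alpha)F(x)+\alpha F(z)+\alpha se\le_CF(x)$. For $i=l$ this follows from $F(x)\subseteq(1-\alpha)F(x)+\alpha F(x)$, and for $i=u$ from the convexity of $F(x)-C$. Combine this with Definition 2.3. □

**Proposition 2.4** *If $E\subseteq\operatorname{int}C$, or if $M$ is convex and $F$ is strictly $i$-quasiconvex on $M$, then*
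$$W_i^C(p)\subseteq E_i(p).\tag{2.4}$$

*Proof* Let $F(z)\le_EF(x)$ with $x,z\in M$. In the first case $F(z)\ll_CF(x)$. In the second case $z\ne x$, and Lemma 2.3(ii) applies. In both cases $x\notin W_i^C(p)$. □

## 3 Continuity and Lipschitz Continuity of the Solution Mappings

Let $F:X\rightrightarrows Y$ have nonempty compact values, and let $M:\Lambda\rightrightarrows X$ have nonempty values. The parametric problem (PSOP) is the family $(F,M(\lambda))$, $\lambda\in\Lambda$. A mapping $S:\Lambda\rightrightarrows X$ is *outer-continuous* at $\lambda_0$ if $\lambda_n\to\lambda_0$, $x_n\in S(\lambda_n)$ and $x_n\to x$ imply $x\in S(\lambda_0)$. We first record what the usual variational convergence argument gives.

**Proposition 3.1** *Assume that*

(i) *$M(\cdot)$ is outer-continuous at $\lambda_0$, and $F$ is $i$-continuous from below on $M(\lambda_0)$;*

(ii) *for each $z\in M(\lambda_0)$ and $\varepsilon>0$, every $\lambda$ near $\lambda_0$ admits $z_\lambda\in M(\lambda)$ with $F(z_\lambda)\le_CF(z)+\varepsilon e$.*

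*Then $W_i(F,M(\cdot))$ is outer-continuous at $\lambda_0$.*

*Proof* Let $\lambda_n\to\lambda_0$, $x_n\in W_i(F,M(\lambda_n))$ and $x_n\to x$. Then $x\in M(\lambda_0)$. Suppose that $\theta_E(F(z),F(x))=3\varepsilon>0$ for some $z\in M(\lambda_0)$. By Lemma 2.1(ii), $\theta_E(F(z_{\lambda_n}),F(x_n))\ge\varepsilon$ for large $n$. This contradicts (2.2). □

Condition (ii) holds if $M(\cdot)$ is Berge lower semicontinuous at $\lambda_0$ and $F$ is $i$-continuous from above on $M(\lambda_0)$. So Proposition 3.1 contains [16, Theorem 3.1].

For two-sided estimates we need a distance between problems $p=(F,M)$ and $p'=(F',M')$. Call $x\in M$ and $x'\in M'$ *$\delta$-close* if
$$\|x-x'\|<\delta\quad\text{and}\quad d_C(F(x),F'(x'))<\delta.$$
Let $\varrho(p,p')$ be the infimum of those $\delta$ for which every point of either feasible set is $\delta$-close to a point of the other. This is a Hausdorff distance between graphs, so it satisfies the triangle inequality.

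Write $\operatorname{ex}(A,B)=\sup_{a\in A}d(a,B)$, with $\operatorname{ex}(\emptyset,B)=0$ and $d(a,\emptyset)=\infty$. Let $d_H(A,B)=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\}$. With $L_t=\{x\in M:g_p(x)\le t\}$, define
$$\mu_p(\delta)=\max\{\operatorname{ex}(L_\delta,L_0),\operatorname{ex}(L_0,L_{-\delta})\},$$
$$\Omega_p(\delta)=\sup\{d_H(W_i(p'),W_i(p)):\varrho(p,p')<\delta\}.$$
The function $\mu_p$ involves only the unperturbed problem, whereas $\Omega_p$ is the modulus of stability under all perturbations. From now on, $S$ denotes either $E_i$ or $W_i$.

**Lemma 3.2** *If $\varrho(p,p')<\delta$, then $d_H(S(p'),W_i(p))\le\delta+\mu_p(2\delta)$.*

*Proof* Choose $\delta'$ with $\varrho(p,p')<\delta'<\delta$. If $x$ and $x'$ are $\delta'$-close, then (2.1) gives
$$g_p(x)-2\delta'\le g_{p'}(x')\le g_p(x)+2\delta',\qquad\gamma_p(x)-2\delta'\le\gamma_{p'}(x')\le\gamma_p(x)+2\delta'.\tag{3.1}$$
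By (2.2), each point of $S(p')$ is therefore within $\delta$ of $L_{2\delta}$. Likewise, each point of $L_{-2\delta}$ is within $\delta$ of $\{g_{p'}<0\}\subseteq S(p')$. Since $W_i(p)=L_0$, the claim follows. □

The first main result shows that this bound is essentially attained.

**Theorem 3.3** *Let $E$ be closed, $M$ compact, and $F$ $i$-continuous on $M$. There is $r>0$ such that, for all small $\delta>0$,*
$$\min\{\mu_p(\delta),r\}\le\Omega_p(\delta)\le\delta+\mu_p(2\delta).\tag{3.2}$$
*In particular, for $\alpha\in(0,1]$, we have $\Omega_p(\delta)=O(\delta^\alpha)$ if and only if $\mu_p(\delta)=O(\delta^\alpha)$. Moreover, the following are equivalent:*

(a) *$d_H(W_i(p'),W_i(p))\to0$ as $\varrho(p,p')\to0$;*

(b) *$d_H(E_i(p'),E_i(p))\to0$ as $\varrho(p,p')\to0$;*

(c) *$W_i(p)=\operatorname{cl}E_i(p)$.*

*Proof* The upper bound is Lemma 3.2. Write $\theta(z,y)=\theta_E(F(z),F(y))$. Since $E$ is closed, $\theta(y,y)<0$ on $M$. By continuity and compactness, there are $r,c>0$ with
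$$\theta(z,y)\le-c\quad\text{whenever }y,z\in M\text{ and }\|y-z\|\le3r.\tag{3.3}$$
Let $0<\delta<c$ and $x\in M$. Take a Lipschitz function $\varphi:X\to[-1,1]$ with $\varphi(y)=1$ for $\|y-x\|\le r$ and $\varphi(y)=-1$ for $\|y-x\|\ge2r$. Put $p_\pm=(F\pm\frac{2\delta}3\varphi e,M)$. Then $\varrho(p,p_\pm)<\delta$, and the function corresponding to $\theta$ for $p_\pm$ is
$$\theta_\pm(z,y)=\theta(z,y)\pm\tfrac{2\delta}3(\varphi(y)-\varphi(z)).$$

Suppose first that $x\in L_\delta$, and let $z\in M$. If $\|z-x\|\le3r$, then $\theta_-(z,x)\le-c$. Otherwise $\theta_-(z,x)\le\delta-\frac{4\delta}3<0$. Hence
$$x\in E_i(p_-).\tag{3.4}$$
This shows that $\Omega_p(\delta)\ge\operatorname{ex}(L_\delta,L_0)$.

Suppose next that $x\in L_0$. Let $y\in M$ satisfy $\|y-x\|<\min\{r,d(x,L_{-\delta})\}$. Then $g_p(y)>-\delta$, so $\theta(z,y)>-\delta$ for some $z\in M$. By (3.3), $\|z-x\|>2r$. Hence $\theta_+(z,y)>\delta/3$, and $y\notin W_i(p_+)$. Thus $\Omega_p(\delta)\ge\min\{r,d(x,L_{-\delta})\}$, and (3.2) is proved.

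By Lemma 2.2 and compactness, $\operatorname{ex}(L_\delta,L_0)\to0$ as $\delta\downarrow0$. The sets $L_{-\delta}$ increase to $E_i(p)$, and $L_0$ is compact. So $\operatorname{ex}(L_0,L_{-\delta})\to0$ if and only if (c) holds. Hence (c) is equivalent to $\mu_p(\delta)\to0$, and so to (a) by (3.2).

By Lemma 3.2, (c) implies (b). Conversely, (3.4) shows that each $x\in W_i(p)$ lies in $E_i(p')$ for problems $p'$ arbitrarily close to $p$. So (b) implies (c). □

**Remark 3.1** Suppose that $M(\cdot)$ is Berge continuous at $\lambda_0$, $M(\lambda_0)$ is compact, and $F$ is $i$-continuous on $M(\lambda_0)$. Then $\varrho((F,M(\lambda)),(F,M(\lambda_0)))\to0$. For closed $E$, condition (c) therefore upgrades the outer-continuity in [16, Theorem 3.1] to Hausdorff continuity. The necessity of (c) refers to all perturbations, not to one prescribed family. Condition (c) is an analogue of the condition of Evans and Gould [7] for constraint sets, and local changes of the objective are familiar from the theory of essential solutions; see [19].

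The next theorem gives a linear rate for convex problems.

**Theorem 3.4** *Let $M$ be convex with $\Delta=\operatorname{diam}M<\infty$, and let $F$ be $i$-convex on $M$. Assume one of the following:*

(i) *$E\subseteq\beta e+C$ for some $\beta>0$;*

(ii) *$E$ is closed, $M$ is compact, $F$ is $i$-continuous on $M$, and (2.4) holds.*

*Then there is $\kappa>0$, equal to $\beta/2$ in case (i), with the following properties.*

(a) *For every problem $p'$ with $\varrho(p,p')<\kappa/2$,*
$$d_H(S(p'),S(p))\le(1+2\Delta/\kappa)\,\varrho(p,p').$$

(b) *If $\varrho(p,p')<\kappa/8$, $\varrho(p,p'')<\kappa/8$, and $p'$ has a convex feasible set and an $i$-convex objective, then*
$$d_H(S(p''),S(p'))\le(2+4\Delta/\kappa)\,\varrho(p',p'').$$

*Proof* We first find $\kappa>0$ such that
$$x\in M,\quad g_p(x)>-\kappa\quad\Longrightarrow\quad\gamma_p(x)>\kappa.\tag{3.5}$$
In case (i) we have $\gamma_p\ge g_p+\beta$, so $\kappa=\beta/2$ works. In case (ii), the function $\max\{\gamma_p,-g_p\}$ is continuous and positive on $M$, by (2.2), (2.4) and Lemma 2.2. Any positive $\kappa$ below its minimum works.

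(a) Let $0<\delta\le\kappa$, $t\in\{-\delta,0\}$ and $x\in L_{t+\delta}\setminus L_t$. By (3.5), there is $z\in M$ with $F(z)+\kappa e\le_CF(x)$. Put $\tau=(g_p(x)-t)/\kappa\in(0,\delta/\kappa]$. Lemma 2.3(i) and (2.3) give
$$g_p(x_\tau)\le g_p(x)-\tau\kappa=t.$$
Since $\|x-x_\tau\|\le\tau\Delta$, we obtain $\mu_p(\delta)\le\Delta\delta/\kappa$.

Lemma 3.2 with $p'=p$ now shows that $d_H(S(p),W_i(p))=0$. For general $p'$, apply Lemma 3.2 and let $\delta\downarrow\varrho(p,p')$.

(b) By (3.1), the problem $p'$ satisfies (3.5) with $\kappa/2$ in place of $\kappa$. Its feasible set has diameter at most $\Delta+\kappa/4$, and $\varrho(p',p'')<\kappa/4$. The proof of (a) used only convexity and (3.5), so it applies to the pair $p',p''$. □

**Remark 3.2** By Proposition 2.4, case (ii) covers every problem in [16, Theorem 4.3(a)], and those in part (b) for which the sets $F(x)-C$ are convex. No strong convexity is needed, and $E$ may meet $\operatorname{bd}C$.

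For (PSOP), suppose that $F$ is $i$-convex and $L$-Lipschitz for $d_C$ on $X$. Then $\varrho((F,M),(F,M'))\le\max\{1,L\}\,d_H(M,M')$. So if $M(\cdot)$ is Lipschitz with convex values and Theorem 3.4 applies at $\lambda_0$, both solution mappings are Lipschitz near $\lambda_0$.

The argument along segments goes back to Robinson [17]. Case (i) is the set-valued counterpart of the estimate of Attouch and Wets [2] for approximate minimizers.

**Corollary 3.5** *Let $E$ be closed. Consider all problems with $M$ compact and convex and $F$ $i$-convex and $i$-continuous on $M$. The following are equivalent:*

(a) *$E\subseteq\operatorname{int}C$;*

(b) *the conclusions of Theorem 3.4 hold for each such problem;*

(c) *$W_i$ is Hausdorff continuous at each such problem.*

*Proof* Proposition 2.4 and Theorem 3.4 give (a)⇒(b)⇒(c). If $q\in E\cap\operatorname{bd}C$, take $M=[0,2]$ and $F(x)=\{xq\}$. No multiple of $q$ lies in $\operatorname{int}C$, so $W_i(p)=[0,2]$, whereas $E_i(p)\subseteq[0,1)$. By Theorem 3.3, (c) fails. □

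**Example 3.1** Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $E=[1,\infty)$ and $F(x)=\{\min\{x,4-x\}\}$.

For $M=[0,3]$ we have $E_i(p)=[0,1)$ and $W_i(p)=[0,1]\cup\{3\}$, so continuity fails. Indeed, the solution $3$ disappears for $M(\lambda)=[-\lambda,3]$ with small $\lambda>0$, although [16, Theorem 3.1] applies.

For $M=[0,2]$ we have $E_i(p)=[0,1)$ and $W_i(p)=[0,1]$, and Theorem 3.4 applies. Here $F$ is convex and strictly quasiconvex on $M$, but $E_i(p)$ is neither closed nor equal to $W_i(p)$. Thus Proposition 2.7 and Corollary 4.2 of [16] do not hold as stated. We use neither of them.

## 4 Well-posedness of Solutions

### 4.1 Levitin-Polyak Well-posedness of Set Optimization Problems

**Definition 4.1** [5, 16] A sequence $\{x_n\}\subseteq\operatorname{dom}F$ is a *generalized LP minimizing sequence* if there are $\varepsilon_n\downarrow0$ and $u_n\in E_i(p)$ with
$$d(x_n,M)\le\varepsilon_n,\qquad F(x_n)\le_EF(u_n)+\varepsilon_ne.$$
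The problem is *generalized LP well-posed* if each such sequence has a subsequence converging to a point of $E_i(p)$.

**Theorem 4.1** *Let $M$ be compact, and let $F$ be $i$-continuous from below on $M$. Then every generalized LP minimizing sequence has a subsequence converging to a point of $W_i^C(p)$. Hence the problem is generalized LP well-posed whenever (2.4) holds. This is the case if $E\subseteq\operatorname{int}C$, or if $M$ is convex and $F$ is strictly $i$-quasiconvex on $M$.*

*Proof* Passing to a subsequence, we may assume that $x_n\to x\in M$ and $F(x)\le_CF(x_n)+\delta_ne$, where $\delta_n\to0$. Then
$$F(x)\le_EF(u_n)+(\varepsilon_n+\delta_n)e.\tag{4.1}$$
Suppose that $F(z)\ll_CF(x)$ for some $z\in M$. By Lemma 2.1(iii), $F(z)+se\le_CF(x)$ for some $s>0$. So $F(z)\le_EF(u_n)$ as soon as $\varepsilon_n+\delta_n\le s$, contrary to $u_n\in E_i(p)$. Thus $x\in W_i^C(p)$. The remaining claims follow from Proposition 2.4. □

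**Remark 4.1** Theorem 4.1 contains [16, Theorem 4.3(a)]. It drops the $C$-convexity of $F$, the convexity and closedness of $E$, and continuity from above. It contains part (b) of that theorem when the sets $F(x)-C$ are convex or $E\subseteq\operatorname{int}C$. We make no claim about part (b) in the remaining case.

We now determine when strict quasiconvexity can be dropped as well. Call a problem *regular* if $M$ is compact and $F$ is $i$-continuous on $M$. Call it *regular convex* if, in addition, $M$ is convex, $F$ is $i$-convex on $M$, and $F(M)$ is relatively compact. Consider the following condition:

**(HS)** There is $\xi\in B^*$ such that each $q\in E$ has an open neighbourhood $U$ with $\{y\in U:\xi(y)\ge0\}\subseteq C$.

Points of $\operatorname{int}C$ impose no restriction. So (HS) says that $C$ agrees with a single half-space near $E\cap\operatorname{bd}C$.

**Theorem 4.2** *Fix $Y$, $C$ and $E$, and let $X$ range over all Banach spaces.*

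(a) *For $i\in\{l,u\}$, every regular problem is generalized LP well-posed if and only if $E\subseteq\operatorname{int}C$.*

(b) *For $i=u$, every regular convex problem is generalized LP well-posed if and only if $E\subseteq\operatorname{int}C$.*

(c) *For $i=l$ and closed $E$, every regular convex problem is generalized LP well-posed if and only if* (HS) *holds.*

The counterexamples in (b) and (c) will be convex for both relations, hence $C$-convex in the sense of [16]. They adapt the idea of the non-closed efficient set of Arrow, Barankin and Blackwell [1], a cone over a curved base. Put
$$M_0=\{w\in\mathbb R^3:\ 0\le w_1\le2,\ 0\le w_2\le1,\ w_3^2\le w_1w_2\},\qquad u^b=(2,b^2/2,b).$$
The set $M_0$ is compact and convex, and it contains $u^b$ for $0\le b\le1$.

**Lemma 4.3**

(i) *A regular problem is not generalized LP well-posed if there are $z,x\in M$ and $\bar u\in\operatorname{cl}E_i(p)$ with $F(z)\le_EF(x)\le_EF(\bar u)$.*

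(ii) *If $0<b<1$ and $0\le\beta<b^2/4$, then $u^b$ is the unique minimizer of $w_2-bw_3+\beta w_1$ on $M_0$.*

*Proof* (i) Take $u_n\in E_i(p)$ with $u_n\to\bar u$. There are $\varepsilon_n\downarrow0$ with $F(\bar u)\le_CF(u_n)+\varepsilon_ne$. So the constant sequence $x_n=x$ is a generalized LP minimizing sequence, but $x\notin E_i(p)$.

(ii) For $w\in M_0$ with $w_1>0$,
$$w_2-bw_3+\beta w_1\ge\frac{w_3^2}{w_1}-bw_3+\beta w_1\ge\Big(\beta-\frac{b^2}4\Big)w_1\ge2\beta-\frac{b^2}2.$$
Equality holds throughout exactly at $u^b$. If $w_1=0$, then $w_3=0$ and the value is nonnegative, hence larger. □

*Proof of Theorem 4.2* Sufficiency in (a) and (b) follows from Theorem 4.1. We prove the other implications in five steps.

*Step 1: necessity in* (a). Let $q\in E\cap\operatorname{bd}C$, and take $\xi\in B^*$ with $\xi(q)=0$. Since $-q\notin C$, there is $s>0$ such that $v=q-se$ satisfies $-v\notin C$. Also $\xi(v)<0$, so $v\notin C$. Let $M=[0,3]$ and $F=\{f\}$, where
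$$f(x)=xq\quad(x\le2),\qquad f(x)=2q+(x-2)v\quad(x\ge2).$$
Let $t\in(2,3]$. If $w\le2$, then $\xi(f(t)-f(w))<0$. If $w\ge2$, then $f(t)-f(w)$ is a multiple of $v$. In neither case does $f(t)-f(w)$ lie in $E$. So $(2,3]\subseteq E_i(p)$, and Lemma 4.3(i) applies to the points $0,1,2$.

*Step 2: necessity in* (b). Take $q$ and $\xi$ as in Step 1, and take $\eta\in B^*$ with $\eta(q)>0$. For $0\le s\le\eta(q)$, let $\xi_s$ be the convex combination of $\xi$ and $\eta$ with $\xi_s(q)=s$. Put
$$a_1(w)=(w_1-8)q+w_2e,\qquad a_2(w)=w_1q+(w_2-w_3)e.$$
Choose $R$ so large that $a_j(w)\in-Re+q+C$ for $j=1,2$ and all $w\in M_0$. Let $M=M_0$ and
$$F(w)=\operatorname{conv}\{a_1(w),a_2(w),-Re\}.$$
The vertices are affine in $w$, so the problem is regular convex for $i=u$. The mapping $F$ is also $l$-convex, because $F(w)+C=-Re+C$ on $M_0$.

For $w\in M_0$,
$$\sigma(w,s):=\max\xi_s(F(w))=w_2+sw_1+\max\{-8s,-w_3\}.$$
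Hence, for small $b>0$,
$$(1-b)\,\sigma(w,0)+b\,\sigma(w,b/8)\ge w_2-bw_3+\tfrac{b^2}8w_1,$$
with equality at $w=u^b$. If $F(w)\le_C^uF(u^b)$, then $\sigma(w,s)\le\sigma(u^b,s)$ for all these $s$. Lemma 4.3(ii) then forces $w=u^b$. Therefore $u^b\in E_u(p)$ for small $b>0$.

For $t\in\{0,1\}$, each of the three generating points of $F(t,0,0)$ lies in the convex set $F(t+1,0,0)-q-C$. So $F(t,0,0)\le_E^uF(t+1,0,0)$. Since $u^b\to(2,0,0)$ as $b\downarrow0$, Lemma 4.3(i) applies.

*Step 3: sufficiency in* (c). Let $\xi$ be given by (HS). Then, for $q\in E$,
$$\text{every }y\text{ near }q\text{ with }\xi(y)>0\text{ lies in }\operatorname{int}C.\tag{4.2}$$
Take a generalized LP minimizing sequence. By Theorem 4.1 and its proof, we may assume that $x_n\to x\in W_l^C(p)$ and that (4.1) holds. Suppose that $F(x)\subseteq F(z)+E$ for some $z\in M$. Put $m(w)=\min\xi(F(w))$.

We first claim that
$$m(z)\le m(w)\quad\text{for all }w\in M.\tag{4.3}$$
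Otherwise there are $w\in M$ and $c\in F(w)$ with $\xi(c)<m(z)$. Put $z_\tau=(1-\tau)z+\tau w$. Write a given $y\in F(x)$ as $y=a+q$, with $a\in F(z)$ and $q\in E$. By (4.2), for small $\tau>0$,
$$y-[(1-\tau)a+\tau c]=q+\tau(a-c)\in\operatorname{int}C.$$
By $l$-convexity, $y\in F(z_\tau)+\operatorname{int}C$.

Thus the open sets $F(z_\tau)+\operatorname{int}C$ cover $F(x)$. Their intersections with $F(x)$ increase as $\tau\downarrow0$. Indeed, if $y\in F(x)$ lies in $F(z_\tau)+\operatorname{int}C$ and $0<\nu\le1$, then
$$y\in(1-\nu)(F(z)+C)+\nu(F(z_\tau)+\operatorname{int}C)\subseteq F(z_{\nu\tau})+\operatorname{int}C.$$
By compactness, $F(z_\tau)\ll_C^lF(x)$ for some $\tau$. This contradicts $x\in W_l^C(p)$ and proves (4.3).

Since $u_n\in E_l(p)$, there are points
$$y_n\in F(u_n)\setminus(F(z)+E).\tag{4.4}$$
As $F(M)$ is relatively compact, we may assume that $y_n\to y$. The set $F(x)+E$ is closed, so (4.1) gives $y\in F(x)+E$. Hence $y=a+q'+q$ with $a\in F(z)$ and $q,q'\in E$. There are three cases.

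- Suppose that $\xi(q')>0$. Then $q'\in\operatorname{int}C$ by (4.2), so $y\in\operatorname{int}(F(z)+E)$.
- Suppose that $\xi(a)>m(z)$. Take $c\in F(z)$ with $\xi(c)=m(z)$. By $l$-convexity, $a_\tau=(1-\tau)a+\tau c\in F(z)+C$. By (4.2), $y-a_\tau-q'=q+\tau(a-c)\in\operatorname{int}C$ for small $\tau>0$. Again $y\in\operatorname{int}(F(z)+E)$.
- Suppose that $\xi(q')=0$ and $\xi(a)=m(z)$. Then $y_n-a-q'\to q$, and $\xi(y_n-a-q')\ge m(u_n)-m(z)\ge0$ by (4.3). By (HS), $y_n-a-q'\in C$ for large $n$.

In each case $y_n\in F(z)+E$ for large $n$, contrary to (4.4). Hence $x\in E_l(p)$.

For the last two steps, assume that (HS) fails. Then $E$ meets $\operatorname{bd}C$, so the set
$$\Xi=\{\xi\in B^*:\xi(q)=0\text{ for some }q\in E\}$$
is nonempty.

*Step 4: necessity in* (c) *when $\Xi$ has at least two elements.* Take distinct $\xi_1,\xi_2\in\Xi$ and $q_j\in E$ with $\xi_j(q_j)=0$. The two functionals are linearly independent, so there is $v\in Y$ with $\xi_1(v)=-1$ and $\xi_2(v)=1$. Each point of the segment $J=[2q_1,2q_2]$ lies in $q_1+C$ or in $q_2+C$. Hence $J\subseteq E$. Let $M=M_0$ and
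$$F(w)=w_1J+w_2e+w_3v.$$
On $M_0$ we have $F((1-\tau)w+\tau w')=(1-\tau)F(w)+\tau F(w')$, so the problem is regular convex. Moreover,
$$\tfrac{1+b}2\min\xi_1(F(w))+\tfrac{1-b}2\min\xi_2(F(w))=w_2-bw_3.$$
By Lemma 4.3(ii), for $0<b<1$, the relation $F(w)\le_C^lF(u^b)$ forces $w=u^b$. So $u^b\in E_l(p)$.

The values of $F$ at $(0,0,0)$, $(1,0,0)$ and $(2,0,0)$ are $\{0\}$, $J$ and $J+J$. Hence Lemma 4.3(i) applies.

*Step 5: necessity in* (c) *when $\Xi=\{\xi\}$.* Since (HS) fails, there are $q\in E$ and $y_n\to q$ with $y_n\notin C$ and $\xi(y_n)\ge0$. Adding small positive multiples of $e$, we may assume that $\xi(y_n)>0$. Choose $\eta_n\in B^*$ with $\eta_n(y_n)<0$. Then
$$0\le\eta_n(q)\le\|\eta_n\|\,\|q-y_n\|\to0.$$
So every weak\* cluster point of $\{\eta_n\}$ lies in $\Xi$, and therefore $\eta_n\to\xi$ weak\*. Also $\eta_n\ne\xi$, so $\eta_n(q)>0$.

For fixed $k$, we thus have $\eta_n(y_k)\to\xi(y_k)>0$ and $\eta_k(y_n)\to\eta_k(q)>0$. Choosing a subsequence inductively, we may assume that $\eta_n(y_k)>0$ whenever $k\ne n$.

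Let $X=Y$, $F(x)=\{x\}$ and
$$M=\overline{\operatorname{conv}}\{0,2q,2y_1,2y_2,\dots\}.$$
By Mazur's theorem $M$ is compact, so the problem is regular convex. For each $n$, the set $M$ is the convex hull of $2y_n$ and a compact convex set on which $\eta_n\ge0$. So $2y_n$ is the unique minimizer of $\eta_n$ on $M$, and hence $2y_n\in E_l(p)$. Lemma 4.3(i) applies to the points $0,q,2q$. □

**Example 4.1** Let $C=\mathbb R_+^2$ and $E=(\frac12,0)+C$, as in [16, Example 4.1]. Then (HS) holds with $\xi$ a multiple of the second coordinate. So every regular convex problem is generalized LP well-posed for the lower relation, while some are not for the upper relation.

For $C=\mathbb R_+^3$, condition (HS) holds for $E=(1,1,0)+C$ and fails for $E=(1,0,0)+C$. For the second-order cone in $\mathbb R^n$ with $n\ge3$, it holds only if $E\subseteq\operatorname{int}C$.

### 4.2 Hadamard Well-posedness of Parametric Implicit Set Optimization Problems

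Let $A\subseteq X$ be nonempty and compact, and let $T$ be a nonempty compact Hausdorff space. Let $D\subseteq Z$ be an improvement set for a closed convex cone with an interior point $k$. Then $\operatorname{cl}D+sk\subseteq\operatorname{int}D$ for $s>0$.

In this subsection a parameter is a pair $p=(F,h)$, where $F$ has nonempty compact values on $A$ and $h:A\times T\to Z$. The implicit problem (ISOP) is to minimize $F$ over
$$K(p)=\{x\in A:h(x,t)\notin\operatorname{int}D\text{ for all }t\in T\}.$$
Its solution sets are again denoted by $E_i(p)$ and $W_i(p)$. We write $p_n=(F_n,h_n)\to p$ if $d_C(F_n(x),F(x))\to0$ uniformly on $A$ and $h_n\to h$ uniformly on $A\times T$.

**Definition 4.2** [6, 16] (ISOP) is *generalized Hadamard well-posed for the efficiency* at $p$ if $E_i(p)\ne\emptyset$ and, whenever $p_n\to p$ and $x_n\in E_i(p_n)$, some subsequence of $\{x_n\}$ converges to a point of $E_i(p)$. The notion for the *weak efficiency* uses $W_i$ in place of $E_i$.

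Define
$$K^0(p)=\{x\in A:h(x,t)\notin\operatorname{cl}D\text{ for all }t\in T\},$$
$$\widehat W_i(p)=\{x\in K(p):\text{no }z\in K^0(p)\text{ satisfies }F(z)\ll_EF(x)\}.$$
Clearly $E_i(p)\subseteq W_i(p)\subseteq\widehat W_i(p)$.

**Theorem 4.4** *Let $F$ be $i$-continuous on $A$, let $h$ be continuous, and let $K(p)\ne\emptyset$. For $S=E_i$ and for $S=W_i$, the limits of convergent sequences $x_n\in S(p_n)$ with $p_n\to p$ are exactly the points of $\widehat W_i(p)$. Consequently, (ISOP) is generalized Hadamard well-posed at $p$*

(a) *for the weak efficiency if and only if $\widehat W_i(p)=W_i(p)$;*

(b) *for the efficiency if and only if $\widehat W_i(p)=E_i(p)$.*

*Proof* Let $p_n\to p$, $x_n\in W_i(p_n)$ and $x_n\to x$. Since $h_n(x_n,t)\to h(x,t)$ for each $t$, we have $x\in K(p)$. If $z\in K^0(p)$, then the compact set $h(z,T)$ has positive distance from $\operatorname{cl}D$. So $z\in K(p_n)$ for large $n$. By (2.1),
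$$\theta_E(F(z),F(x))=\lim_n\theta_E(F_n(z),F_n(x_n))\le0.$$
Hence $x\in\widehat W_i(p)$.

Conversely, let $x\in\widehat W_i(p)$, and put
$$F_n(y)=F(y)+\tfrac1n\|y-x\|e,\qquad h_n(y,t)=h(y,t)+\tfrac1n\|y-x\|k.$$
Then $p_n\to p$ and $x\in K(p_n)$. Each $z\in K(p_n)\setminus\{x\}$ lies in $K^0(p)$, and so
$$\theta_E(F_n(z),F_n(x))=\theta_E(F(z),F(x))-\tfrac1n\|z-x\|<0.$$
Thus $x\in E_i(p_n)$ for every $n$.

Finally, $A$ and $K(p)$ are compact, and $E_i(p)\ne\emptyset$ by Lemma 2.2. This gives (a) and (b). □

**Remark 4.2** Theorem 4.4 of [16] assumes convexity and Berge continuity of $K(\cdot)$. Our theorem assumes neither, but it does require $A$ to be compact and $h$ to be continuous. In this setting, lower semicontinuity of $K(\cdot)$ at $p$ implies $K(p)=\operatorname{cl}K^0(p)$, because $K(F,h+k/n)\subseteq K^0(p)$. The condition in (a) then holds. The condition in (b) is much stronger. It fails in the second part of Example 3.1 with an inactive constraint, so [16, Theorem 4.7] needs an additional assumption.

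**Example 4.2** Let $X=Y=Z=\mathbb R$, $C=\mathbb R_+$, $E=[1,\infty)$, $D=(0,\infty)$, $A=[0,3]$ and $h(x,t)=(x-2)(3-x)$. Then $K(p)=[0,2]\cup\{3\}$ and $K^0(p)=[0,2)$, so $K(\cdot)$ is not lower semicontinuous at $p$.

For $F(x)=\{x\}$ we have $\widehat W_i(p)=W_i(p)=[0,1]$, and the problem is well-posed for the weak efficiency. For $F(x)=\{-x\}$ we have $W_i(p)=\{2,3\}$ and $\widehat W_i(p)=[1,2]\cup\{3\}$, and it is not.

## 5 Conclusions

For compact-valued, cone-continuous problems on compact sets, we characterized Hausdorff continuity of the solution mappings when $E$ is closed. Under convexity and (2.4), this continuity is Lipschitz. We identified the improvement sets for which LP well-posedness holds for all regular problems and, for closed $E$, for all regular convex problems. We also characterized Hadamard well-posedness for implicit problems with continuous constraints on a compact set.

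Two questions remain open here. The first is whether Theorem 4.2(c) holds without relative compactness of $F(M)$. The second is whether convexity of the sets $F(x)-C$ is needed for the upper relation.
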